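\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\hr}{\hat{\rho}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hta}{\hat{\tau}}
\newcommand{\hw}{\hat{\omega}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hI}{\hat{I}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Short Proof of the Bosonic Wiretap Channel's Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Light that is lost on its way to a receiver may be collected by an eavesdropper. Guha, Shapiro, and Erkmen found the privacy capacity of this pure-loss bosonic wiretap channel, under a mean photon-number constraint, by assuming a minimum output entropy conjecture. Wilde and Qi later removed that assumption within a general theory of energy-constrained channels. This paper gives a short, unconditional proof that starts from the definition of a code and invokes no coding theorem. The converse condenses known relative-entropy arguments. The main simplification is in the code, which is built from coherent states one message at a time. Its reliability follows from a rank count and its secrecy from a second-moment calculation, with no typical subspaces, Hilbert-space truncation, or expurgation.
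\end{abstract}

\section{Motivation and History}

Loss limits an optical link in two ways: it weakens the received signal, and it leaves the missing light available to others. The basic model is a beam splitter of transmissivity $\eta$ whose second input is in its vacuum state. A transmitter that spends $\bar N$ photons per use, on average, can send $g(\eta\bar N)$ nats/use through it \cite{ultcap}, where
\begin{equation}
g(x) \equiv (1+x)\ln(1+x) - x\ln x .
\end{equation}
Suppose that the message must also be hidden from someone who collects all the lost light. Guha, Shapiro, and Erkmen \cite{GSE} showed that for $\eta>1/2$ the capacity becomes
\begin{equation}
C \equiv g(\eta\bar N) - g((1-\eta)\bar N)\ \mbox{nats/use},
\label{eq:C}
\end{equation}
provided that their second minimum output entropy conjecture holds. Their proof also relies on Devetak's coding theorem \cite{devetak}, on a limiting argument that carries it to infinite dimensions, and on Smith's additivity theorem \cite{smith}.

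The one-mode case of that conjecture has since been proved \cite{DTG}, and a recent preprint \cite{epni} announces a proof, for finite-energy states, of the Entropy Photon-number Inequality that implies it. Neither result is needed for Eq.~\eqref{eq:C}. Wilde and Qi \cite{WQ} obtained the formula by establishing energy-constrained coding theorems and code conversions in infinite dimensions, reducing the capacity of a degradable channel to a single-letter expression, and maximizing that expression through the monotonicity of relative entropy.

With the maximization made easy, most of the remaining work lies in constructing codes. Frey \emph{et al.}\ \cite{frey} proved an infinite-dimensional wiretap coding theorem that applies to coherent states, using symmetrization for secrecy and a separate coding theorem for reliability. One-shot methods are an alternative \cite{position}. The shortest route known to us would combine Cheng's analysis of the square-root measurement \cite{cheng} with the covering bound of Cheng \emph{et al.}\ \cite{cover}, which rests on an operator layer cake theorem and finite-rank approximation, and would then discard the codewords whose error probability or energy is too large.

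In this paper we replace all of this coding machinery with two estimates of a few lines each, Lemmas~2 and~3. They suffice because coherent-state inputs leave \emph{both} receivers with pure states. Several of the ideas we use are not ours. Building a code greedily is Feinstein's method \cite{feinstein}, brought to quantum channels in \cite{winter,ON}. Gram--Schmidt decoding, analyzed by a rank count within typical subspaces, appears in the work of Farkas \cite{farkas}. Hiding a message in a random mixture of codewords goes back to \cite{wyner,devetak,CWY}, and we measure the leakage as Hayashi does \cite{hayashi}. Our converse joins an argument of Smith \cite{smith} to one of Wilde and Qi \cite{WQ}, and applies them to all $n$ modes at once, so that no separate additivity theorem is required. What we believe to be new is the second-moment proof of Lemma~3, and its use inside the greedy construction, where it lets every codeword meet the error and energy requirements at the moment it is chosen.

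\section{Quantum Wiretap Channel}

A quantum wiretap channel takes a state $\hr$, prepared by Alice for $n$ channel uses, to a joint state held by Bob and the eavesdropper Eve. We write $\hr^B$ and $\hr^E$ for its marginals. Let $S(\hr)\equiv-\Tr(\hr\ln\hr)$ be the von Neumann entropy. Whenever $-\Tr(\hr\ln\hs)$ is finite, so is $S(\hr)$, and the relative entropy of the states $\hr$ and $\hs$ is
\begin{equation}
D(\hr\|\hs) = -S(\hr)-\Tr(\hr\ln\hs)\ge 0 .
\label{eq:D}
\end{equation}
An ensemble $\{p_j,\hr_j\}$ whose average state $\hr$ has finite entropy has Holevo information $\chi\equiv S(\hr)-\sum_jp_jS(\hr_j)$, with an integral in place of the sum if the ensemble is continuous. Equation~\eqref{eq:D} gives
\begin{equation}
\textstyle\sum_j p_jD(\hr_j\|\hs)=\chi+D(\hr\|\hs)\ge\chi,
\label{eq:chi}
\end{equation}
with equality for $\hs=\hr$. Given an input ensemble, $\chi_B$ and $\chi_E$ will denote the Holevo informations of Bob's and Eve's output ensembles.

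In an $(M,n,\epsilon)$ code, Alice sends one of $M$ equiprobable messages $m$ by drawing a private discrete random variable $k$ and preparing a state $\hr_{m,k}$. This state may be mixed, and it may be entangled across the $n$ uses. Its average over $k$ is $\hr_m$. Bob measures a positive operator-valued measure (POVM) $\{\hat\Lambda_m\}$. There are two requirements.
\begin{enumerate}
\item Reliability: $\Tr(\hr^B_{m,k}\hat\Lambda_m)>1-\epsilon$ for all $m$ and $k$.
\item Secrecy: the ensemble $\{1/M,\hr_m\}$ has $\chi_E\le\epsilon$.\footnote{The secrecy condition in \cite{GSE} is written with the index $(m,k)$. Taking that literally gives the same capacity. It implies our condition, because discarding $k$ cannot increase the Holevo information, and a code that meets our condition meets theirs once $\hr_m$ is regarded as the only codeword for $m$.}
\end{enumerate}
A rate $R$ is achievable if, for every $\epsilon>0$ and all large $n$, there is such a code with $M\ge e^{nR}$ that obeys the channel's input constraint. The privacy capacity $C_p$ is the supremum of the achievable rates.

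We will use three textbook facts, all valid on separable Hilbert spaces.
\begin{itemize}
\item \emph{Monotonicity} \cite{lindblad}. Every quantum channel $\mathcal{N}$ satisfies $D(\mathcal{N}(\hr)\|\mathcal{N}(\hs))\le D(\hr\|\hs)$. By Eq.~\eqref{eq:chi}, a channel cannot increase $\chi$ either.
\item \emph{Holevo's bound with Fano's inequality} \cite{holevo}. If a POVM identifies one of $M$ equiprobable states with error probability at most $\epsilon$, then $(1-\epsilon)\ln M\le\chi+\ln2$.
\item \emph{Operator monotonicity of the logarithm} \cite{bhatia}. Bounded operators with $a\hI\le\hat X\le\hat Y$, for some $a>0$, satisfy $\ln\hat X\le\ln\hat Y$.
\end{itemize}

\section{Noiseless Bosonic Wiretap Channel}

On each channel use, Alice's mode $\hat a$ is mixed with a vacuum mode $\hat f$, and Bob and Eve receive
\begin{align}
\hat b&=\sqrt{\eta}\,\hat a+\sqrt{1-\eta}\,\hat f,\\
\hat e&=\sqrt{1-\eta}\,\hat a-\sqrt{\eta}\,\hat f,
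\end{align}
respectively. The input constraint is that Alice's average $n$-mode state satisfy $\Tr(\hr\hat N)\le n\bar N$, where $\hat N$ is the total photon-number operator.

Let $\cL_t$ be the $n$-mode pure-loss channel of transmissivity $t$, so that $\hr^B=\cL_\eta(\hr)$ and $\hr^E=\cL_{1-\eta}(\hr)$. It multiplies the mean photon number by $t$, takes the product coherent state $|\ba\rangle$, $\ba\in\mathbb{C}^n$, to $|\sqrt t\,\ba\rangle$, and obeys $\cL_t\circ\cL_{t'}=\cL_{tt'}$. Hence
\begin{align}
\hr^E&=\cL_{(1-\eta)/\eta}(\hr^B),\quad\mbox{for }\eta>1/2,\label{eq:deg}\\
\hr^B&=\cL_{\eta/(1-\eta)}(\hr^E),\quad\mbox{for }\eta\le1/2.\label{eq:antideg}
\end{align}

The $n$-mode thermal state with $x>0$ photons per mode is
\begin{equation}
\hth_x=\int\!{\rm d}^{2n}\ba\,\frac{e^{-\|\ba\|^2/x}}{(\pi x)^n}\,|\ba\rangle\langle\ba|
=\frac{x^{\hat N}}{(1+x)^{\hat N+n}},
\label{eq:thermal}
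\end{equation}
and $\hth_0$ is the vacuum. Its entropy is $ng(x)$. For $0<|s|<1$, summing a geometric series gives $\Tr\hth_x^{1+s}=e^{-nsg_s(x)}$, where
\begin{equation}
g_s(x)\equiv s^{-1}\ln[(1+x)^{1+s}-x^{1+s}]\to g(x)
\label{eq:gs}
\end{equation}
as $s\to0$. We put $N_B\equiv\eta\bar N$ and $N_E\equiv(1-\eta)\bar N$. By Eq.~\eqref{eq:thermal}, the input $\hth_{\bar N}$ produces the outputs $\hth_B\equiv\hth_{N_B}$ and $\hth_E\equiv\hth_{N_E}$.

\medskip
\noindent{\bf Theorem} --- Let $0\le\eta\le1$ and $0<\bar N<\infty$.\footnote{When $\bar N=0$ only the vacuum can be sent, and $C_p=0$.} Under the mean photon-number constraint $\bar N$, the single-mode noiseless bosonic wiretap channel has
\begin{equation}
C_p=\begin{cases} g(\eta\bar N)-g((1-\eta)\bar N), & \eta>1/2,\\ 0,&\eta\le1/2.\end{cases}
\label{eq:main}
\end{equation}
The capacity is additive: for every $n$, the maximum of $\chi_B-\chi_E$ over $n$-mode ensembles obeying the constraint is $nC_p$. For $\eta>1/2$, this maximum is attained by coherent states chosen independently on each use with the prior $p(\alpha)=e^{-|\alpha|^2/\bar N}/\pi\bar N$. Every rate below $C_p$ is achieved by product coherent-state codewords selected from that prior, with an arbitrarily small fraction of the uses left in the vacuum state.

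\medskip
\noindent{\bf Proof} --- We use three lemmas, whose proofs in Secs.~IV and~V do not depend on the theorem.

\emph{Additivity and converse.} Let $\Delta(\hr)\equiv S(\hr^B)-S(\hr^E)$, and consider an ensemble $\{p_j,\hr_j\}$ whose average $\hr$ obeys the constraint. For $\eta>1/2$ we have
\begin{equation}
\chi_B-\chi_E=\Delta(\hr)-{\textstyle\sum_j}\,p_j\Delta(\hr_j)\le\Delta(\hr)\le nC .
\label{eq:add}
\end{equation}
The equality is the definition of $\chi$, and the two inequalities are the two parts of Lemma~1 (see Sec.~IV). The Gaussian coherent-state ensemble has pure outputs whose averages are $\hth_B$ and $\hth_E$, so it attains $nC$. For $\eta\le1/2$, Eq.~\eqref{eq:antideg} and monotonicity give $\chi_B-\chi_E\le0$, and the vacuum alone attains 0.

Write $C_+$ for the right-hand side of Eq.~\eqref{eq:main}. Applying these bounds to the message ensemble of an $(M,n,\epsilon)$ code, we find
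\begin{equation}
(1-\epsilon)\ln M\le\chi_B+\ln2\le nC_++\epsilon+\ln2 .
\end{equation}
Dividing by $n$, and letting $n\to\infty$ and then $\epsilon\to0$, shows that $C_p\le C_+$.

\emph{Choice of parameters.} It remains to construct codes for $\eta>1/2$. Fix $0<R<C$ and $\epsilon,\delta>0$. Choose $R'>g(N_E)$ with $R+R'<g(N_B)$. By Eq.~\eqref{eq:gs}, there is an $s\in(0,1)$ for which
\begin{equation}
R'>g_{-s}(N_E)\quad\mbox{and}\quad R+R'<g_s(N_B).
\label{eq:rates}
\end{equation}
Set $M=\lceil e^{nR}\rceil$, $K=\lceil e^{nR'}\rceil$, and $c=e^{\epsilon/2}$.

\emph{Adding one message.} Let $\hP$ be any projector of rank at most $MK$ on Bob's $n$ modes. Call $\ba\in\mathbb{C}^n$ \emph{good} for $\hP$ if
\begin{equation}
\|\ba\|^2\le(1+\delta)n\bar N\ \mbox{ and }\ \langle\sqrt\eta\,\ba|\hP|\sqrt\eta\,\ba\rangle<\epsilon .
\label{eq:good}
\end{equation}
When the components of $\ba$ are independent with density $p$, the quantity $\|\ba\|^2$ has mean $n\bar N$ and variance $n\bar N^2$, and the overlap in \eqref{eq:good} has mean $\Tr(\hP\hth_B)$. The Chebyshev and Markov inequalities, with Lemma~2 (see Sec.~V), give
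\begin{equation}
\Pr(\mbox{not good})\le\frac{1}{n\delta^2}+\frac1\epsilon\left(MKe^{-ng_s(N_B)}\right)^{s/(1+s)}.
\end{equation}
This bound does not involve $\hP$, and it tends to zero by \eqref{eq:rates}. So $\Pr(\mbox{good})\ge1/c$ for all large $n$.

Now draw $\ba_1,\ldots,\ba_K$ independently from the Gaussian prior \emph{conditioned on being good}. If Alice sends one of these, chosen uniformly, Eve receives
\begin{equation}
\hs=\frac1K\sum_{k=1}^K|\sqrt{1-\eta}\,\ba_k\rangle\langle\sqrt{1-\eta}\,\ba_k| .
\end{equation}
The conditional density is at most $c$ times the Gaussian density, so $\Ex\,\hs\le c\,\hth_E$. Lemma~3 (see Sec.~V) then yields\footnote{For $\eta=1$ no lemma is needed, because $\hs=\hth_E$ is the vacuum.}
\begin{equation}
\Ex\,D(\hs\|\hth_E)\le\frac\epsilon2+\frac cs\left(e^{ng_{-s}(N_E)}/K\right)^{s},
\end{equation}
which is less than $\epsilon$ for large $n$, again by \eqref{eq:rates}. Thus, once $n$ exceeds a threshold that is independent of $\hP$, there exist $K$ vectors that are good for $\hP$ and have $D(\hs\|\hth_E)\le\epsilon$.

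\emph{The code.} Start with $\hP_0=0$. For $m=1,\ldots,M$, apply the preceding step to $\hP_{m-1}$, and call the resulting vectors $\ba_{m,1},\ldots,\ba_{m,K}$. Let $\hP_m$ project onto the span of all of Bob's states so far, $\{|\sqrt\eta\,\ba_{m',k}\rangle: m'\le m,\ k\le K\}$. Its rank is at most $mK$, so the process runs to completion.

Alice sends $m$ as $|\ba_{m,k}\rangle$, with $k$ uniformly distributed. Bob measures the mutually orthogonal projectors $\hat\Lambda_m=\hP_m-\hP_{m-1}$, and assigns the leftover outcome $\hI-\hP_M$ to any message. Because $|\sqrt\eta\,\ba_{m,k}\rangle$ lies in the range of $\hP_m$, and $\ba_{m,k}$ is good for $\hP_{m-1}$,
\begin{equation}
\Tr(\hr^B_{m,k}\hat\Lambda_m)=1-\Tr(\hr^B_{m,k}\hP_{m-1})>1-\epsilon
\end{equation}
for all $m$ and $k$. Secrecy follows from Eq.~\eqref{eq:chi}:
\begin{equation}
\chi_E\le\frac1M\sum_{m=1}^M D(\hr_m^E\|\hth_E)\le\epsilon .
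\end{equation}
Finally, given a large block length $\ell$, use this code on $n=\lfloor\ell/(1+\delta)\rfloor$ modes and send vacuum on the others. By \eqref{eq:good}, every codeword has mean photon number at most $\ell\bar N$. The rate tends to $R/(1+\delta)$, and $R<C$ and $\delta>0$ were arbitrary, so $C_p\ge C$. \hfill$\blacksquare$

\section{The Output Entropy Gap}

The conjecture used in \cite{GSE} gives the least entropy Eve can have for each value of Bob's entropy. Equation~\eqref{eq:add} asks only for bounds on the difference of the two entropies, and monotonicity supplies them. Part (a) below follows the argument of \cite{smith}, and part (b) that of \cite{WQ}.

\medskip
\noindent{\bf Lemma 1} --- Let $\eta>1/2$, and let $\hr$ be an $n$-mode state of finite mean photon number. Then (a) $\Delta(\hr)\ge0$, and (b) $\Delta(\hr)\le nC$ if $\Tr(\hr\hat N)\le n\bar N$.

\medskip
\noindent{\bf Proof} --- By Eq.~\eqref{eq:thermal},
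\begin{equation}
-\ln\hth_x=n\ln(1+x)+\hat N\ln(1+1/x),
\label{eq:log}
\end{equation}
so states of finite mean photon number have finite entropy.

For (a), regard the spectral decomposition of $\hr$ as an ensemble of pure states. A pure input produces a pure joint output, whose two marginals have equal entropies. For this ensemble, therefore, $\Delta(\hr)=\chi_B-\chi_E$, which is non-negative by Eq.~\eqref{eq:deg} and monotonicity.

For (b), write $\Tr(\hr\hat N)=(1-u)n\bar N$ with $u\ge0$. Let $h(x)\equiv x\ln(1+1/x)$, with $h(0)=0$. This function is increasing, because $\ln(1+1/x)>1/(1+x)$, and it satisfies $g(x)=\ln(1+x)+h(x)$. Equations~\eqref{eq:D} and \eqref{eq:log} give
\begin{align}
D(\hr^B\|\hth_B)&=ng(N_B)-nu\,h(N_B)-S(\hr^B),\\
D(\hr^E\|\hth_E)&=ng(N_E)-nu\,h(N_E)-S(\hr^E),
\end{align}
where the second line reads $0=0$ if $\eta=1$. The channel in Eq.~\eqref{eq:deg} takes $\hr^B$ to $\hr^E$ and $\hth_B$ to $\hth_E$, so the first line is at least as large as the second. Hence
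\begin{equation}
\Delta(\hr)\le nC-nu\,[h(N_B)-h(N_E)]\le nC,
\end{equation}
as claimed. \hfill$\blacksquare$

\medskip
The gap $\Delta$ is the coherent information of the channel to Bob, and $\Delta(\hth_{\bar N})=nC$. So, for $\eta>1/2$, part (b) also recovers the equality, noted in \cite{GSE}, between $C_p$ and the single-letter quantum capacity under the same constraint.

\section{Packing and Covering Bounds}

Two properties of the thermal state remain to be proved. The first is that a subspace whose dimension is exponentially smaller than $e^{ng(x)}$ holds almost none of its weight.

\medskip
\noindent{\bf Lemma 2} --- If $\hP$ is a projector of rank at most $d$ and $0<s<1$, then
\begin{equation}
\Tr(\hP\hth_x)\le\left(d\,e^{-ng_s(x)}\right)^{s/(1+s)}.
\end{equation}

\noindent{\bf Proof} --- In the number-state basis $\hth_x$ is diagonal, with entries $\theta_i$, while the diagonal entries $P_i$ of $\hP$ lie in $[0,1]$ and sum to at most $d$. Thus $\sum_iP_i^{(1+s)/s}\le d$, and H\"older's inequality gives $\sum_iP_i\theta_i\le d^{s/(1+s)}(\Tr\hth_x^{1+s})^{1/(1+s)}$. \hfill$\blacksquare$

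\medskip
The second property is that a mixture of exponentially more than $e^{ng(x)}$ random pure states reproduces the thermal state, even when the sampling is slightly biased. The idea is to compare the mixture not with its mean $\hta$ but with $\hta+\hI/K$. The shift absorbs the sampling variance, whatever the dimension.

\medskip
\noindent{\bf Lemma 3} --- Let $|\psi_1\rangle,\ldots,|\psi_K\rangle$ be independent, identically distributed, random $n$-mode pure states, and let $\hs=K^{-1}\sum_k|\psi_k\rangle\langle\psi_k|$. Suppose that $\hta\equiv\Ex\,\hs\le c\,\hth_x$, where $x>0$ and $c\ge1$. Then, for $0<s<1$,
\begin{equation}
\Ex\,D(\hs\|\hth_x)\le\ln c+\frac cs\left(e^{ng_{-s}(x)}/K\right)^s .
\end{equation}

\noindent{\bf Proof} --- Put $\hw=\hta+\hI/K$. This operator is bounded, has a bounded inverse, and shares an orthonormal eigenbasis with $\hta$. Because the states are pure and independent,
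\begin{equation}
\Ex\,\hs^2=\hta/K+(1-1/K)\,\hta^2\le\hta\hw .
\label{eq:second}
\end{equation}
Let $\hs=\sum_iq_i|u_i\rangle\langle u_i|$, with $q_i>0$, and $\hw=\sum_jw_j|v_j\rangle\langle v_j|$ be spectral decompositions. The scalar inequality $\ln y\le y-1$ gives
\begin{align}
-S(\hs)-\Tr(\hs\ln\hw)&=\sum_{i,j}|\langle u_i|v_j\rangle|^2\,q_i\ln(q_i/w_j)\nonumber\\
&\le\Tr(\hs^2\hw^{-1})-1 .
\end{align}
By \eqref{eq:second}, the right-hand side has expectation at most $\Tr\hta-1=0$. Therefore
\begin{equation}
-\Ex\,S(\hs)\le\Tr[\hta\ln(\hta+\hI/K)] .
\label{eq:key}
\end{equation}
Since $S(\hs)\le\ln K$ and $-\Tr(\hta\ln\hth_x)\le c\,ng(x)$ are finite, we may average Eq.~\eqref{eq:D} term by term to get
\begin{align}
\Ex\,D(\hs\|\hth_x)&\le\Tr[\hta\ln(\hta+\hI/K)]-\Tr(\hta\ln\hth_x)\nonumber\\
&\le\ln c+\Tr[\hta\ln(\hI+\hth_x^{-1}/K)]\nonumber\\
&\le\ln c+c\Tr[\hth_x\ln(\hI+\hth_x^{-1}/K)]\nonumber\\
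&\le\ln c+(c/s)K^{-s}\Tr\hth_x^{1-s}.
\end{align}
The first inequality is \eqref{eq:key}. The second is operator monotonicity of the logarithm, applied to $\hta+\hI/K\le c\,(\hth_x+\hI/K)$. The third uses $\hta\le c\,\hth_x$ on the diagonal in the number-state basis, in which the logarithm is diagonal and non-negative. The fourth holds because $s\ln(1+y)\le\ln(1+y^s)\le y^s$ for $y\ge0$. Substituting $\Tr\hth_x^{1-s}=e^{nsg_{-s}(x)}$ finishes the proof. \hfill$\blacksquare$

\section{Conclusion}

We have derived the privacy capacity of the pure-loss bosonic wiretap channel under a mean photon-number constraint, together with its additivity and its achievability by Gaussian coherent-state encoding, from the definition of a code and three textbook inequalities. The converse allows inputs that are entangled across channel uses, and it needs the error and photon-number conditions only on average. The codes meet both conditions for every codeword, and they keep Eve's state within $\epsilon$ of one fixed state, in relative entropy, for every message. Their secrecy therefore holds for any message distribution. The construction depends on the purity of the received states, so it does not address channels with thermal noise.

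\end{document}
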